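# Generic Bayesian Beliefs Converge Exactly When the Optimal Action Identifies the Parameter

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a bandit with two independent arms, infinitely many outcomes and equal reward infima, Feldman proved that Bayesian actions and beliefs generically fail to converge. He conjectured that finiteness of the action set is inessential, and suggested that infinite dimension is the decisive assumption. We allow arbitrary priors and find the exact dividing line in three classes of models: unrestricted models on any compact action space, parametric models with finitely many actions and outcomes, and linear control models. For a residual set of parameters and priors, and for all discount factors, beliefs converge with objective probability one if the optimal action identifies the parameter, and with probability zero otherwise. Generic nonconvergence therefore extends to a continuum of actions. It also occurs in dimension two, in the Bernoulli bandit and for a monopolist facing linear demand. *JEL* Classification Numbers: C11, D83.

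## I. INTRODUCTION

The long-run behavior of a Bayesian who learns from the consequences of her own actions has been studied since Rothschild [16], McLennan [14], and Easley and Kiefer [5]. Her posterior is a martingale under her own probability measure, so she is certain that it converges. An observer who knows the true parameter need not agree.

Feldman [7] showed that such disagreement can be typical in the sense of Baire category. His decision-maker has independent beliefs about two arms, each with countably infinitely many outcomes. (The journal version admits more general infinite outcome spaces.) If the two reward functions are nonconstant and have the same infimum, then for a residual set of parameters and priors both arms are played infinitely often and beliefs do not converge. The proof combines the Gittins index with Freedman's [8] inconsistency theorem, which needs infinitely many outcomes. Feldman conjectured that the action set need not be finite. He also suggested that in smooth finite-dimensional models the methods of Schwartz [17] might give convergence at every parameter.

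Much of the later work on nonconvergence concerns misspecified models, as in Nyarko [15], Esponda, Pouzo and Yamamoto [6], and Fudenberg, Lanzani and Strack [10]. The closest results for correctly specified finite-dimensional models are recent. Jin [12] obtains cycles under smooth priors, at a null set of parameters where a rival explanation has a smaller learning coefficient. Kaji, Kandori and Yamamoto [13] show that in a controlled regression with a Gaussian prior, beliefs typically converge to an incorrect limit. Fudenberg and He [9] give a correlated prior with full support under which an inferior arm is chosen forever. None of these papers describes what a generic prior does.

This paper does so for three classes of models. Let $F(\theta)$ be the set of parameters that cannot be distinguished from $\theta$ by playing the action that is best for $\theta$. Theorem 4.9 states that, for a residual set of pairs $(\theta,\mu)$, almost surely *every* point mass on $F(\theta)$ is a limit point of the posterior, and that the posterior converges if $F(\theta)=\{\theta\}$.

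Both of Feldman's questions are thereby answered for generic priors. On any compact action space, with unrestricted outcome distributions and a reward that depends only on the outcome, the sequence of actions is generically dense. On the other hand, finite dimension does not restore convergence. Genericity here refers to the space of all priors. Product priors are nowhere dense in that space, so Feldman's statement about them is not a formal special case.

From Freedman we take the idea of approximating a prior by one with finite support and then adding a very small atom. From Berk [1] we take the comparison of atoms by Kullback–Leibler divergence. Two obstacles are new. With finitely many outcomes a distant atom cannot outperform the others at all actions, so it must be made to win at the action being played. With a continuum of actions the posterior can be trapped at the confounding beliefs of [14] and [11], and these can survive small perturbations of the atoms. We overcome both by adding a succession of slightly pessimistic atoms.

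## II. NOTATION AND MATHEMATICAL PRELIMINARIES

### II.1. *Measures and Category*

For a Polish space $Z$, $P(Z)$ denotes the Borel probability measures with the weak topology, and $\delta_z$ is the point mass at $z$. A set is *residual* if it contains a countable intersection of dense open sets. The finitely supported measures are dense in $P(Z)$, and those with full support are residual. For finitely supported $\nu$ put $|\nu|^2=\sum_z\nu(z)^2$. A set of such measures *charges* $z$ if one of its members gives $z$ positive mass. We abbreviate lower semicontinuous to l.s.c.

### II.2. *Drift Estimates*

Let $Z_t$ be an adapted real process whose increments have conditional second moments at most $C$. Its *drift* at $t$ is the conditional mean of $Z_{t+1}-Z_t$. Let $\xi_t$ be $Z_t-Z_0$ minus the sum of the drifts before $t$. The martingale strong law and the Hájek–Rényi–Chow inequality [4] give, for $D,\gamma>0$,

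$$\xi_t/t\to0\ \text{ a.s.},\qquad \Pr(|\xi_t|\ge D+\gamma t\text{ for some }t)\le\sum_{t\ge1}\frac{C}{(D+\gamma t)^2}\le\frac{C}{\gamma D}.\tag{1}$$

## III. THE MODEL

### III.1. *Actions, Outcomes and Beliefs*

The action space $X$ is compact metric and the parameter space $\Theta$ is Polish. In period $t=0,1,\dots$ the decision-maker chooses $x_t$ and observes $y_t\in Y$, which has density $f(\cdot|x_t,\theta)$ with respect to a σ-finite measure $\lambda$. For each $y$, the function $f(y|\cdot,\cdot)$ is strictly positive, bounded and continuous. The reward is $R(x_t,y_t)$, and its mean $u(x,\theta)$ is bounded and continuous.

For a belief $\nu\in P(\Theta)$, let $f(y|x,\nu)$ and $u(x,\nu)$ be the $\nu$-averages, and let $\Gamma(\nu,x,y)$ be the Bayes update. All three are continuous in $(\nu,x)$. Starting from the prior $\mu_0=\mu$, beliefs evolve by $\mu_{t+1}=\Gamma(\mu_t,x_t,y_t)$. Probabilities and "a.s." refer to the objective law $Q_\theta$ determined by the true parameter $\theta$ and the policy.

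Two parameters *agree at* $x$ if they give the same outcome distribution there, and hence the same mean reward. An action is *best* for a parameter or belief if it maximizes the mean reward. If $\theta$ has a unique best action we call it $z(\theta)$ and put

$$F(\theta)=\{\theta'\in\Theta:\ \theta'\text{ agrees with }\theta\text{ at }z(\theta)\}.$$

### III.2. *Optimal Policies*

For a discount factor $\alpha\in[0,1)$, let $\Phi_\alpha(\nu)$ be the set of maximizers in the optimality equation

$$V_\alpha(\nu)=\max_x\Big\{u(x,\nu)+\alpha\int V_\alpha(\Gamma(\nu,x,y))f(y|x,\nu)\,\lambda(dy)\Big\}.$$

Fix $\bar\alpha<1$ and put $\Phi(\nu)=\bigcup_{\alpha\le\bar\alpha}\Phi_\alpha(\nu)$. A possibly randomized policy is *admissible* if $x_t\in\Phi(\mu_t)$ a.s. for all $t$. It is *optimizing* if it is admissible for some $\bar\alpha<1$.

Myopic policies are optimizing. So is every Bayes-optimal policy, for any discount factor and any way of breaking ties. Such a policy attains the maximum above with subjective probability one [3], and since $f>0$, the subjective and objective laws of a finite history have the same null sets.

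### III.3. *Three Classes of Models*

**Unrestricted models.** $X$ is any compact metric space and $Y$ is finite or countably infinite, each with at least two points. $\Theta$ consists of all continuous maps from $X$ to the strictly positive probability vectors on $Y$, with the uniform $\ell^1$ metric, and $f(y|x,\theta)=\theta(x)(y)$. The reward is bounded, continuous in $x$, and nonconstant in $y$ for each $x$.

Feldman's bandit is the case $|X|=2$ with $Y$ infinite. Excluding zero probabilities is harmless, since it only restricts parameters and priors to dense $G_\delta$ sets.

**Finite models.** $X$ and $Y$ are finite and $\Theta$ is any compact metric space. For no action $x$ is $\theta\mapsto f(\cdot|x,\theta)$ constant on a nonempty open set.

**Linear models.** $X$ is any compact metric space, $\Theta\subset\mathbb R^n$ is bounded, open and convex, and $M(x)$ is a continuous $q\times n$ matrix. The outcome has mean $M(x)\theta$ and independent coordinates, either all normal with unit variance or all Bernoulli. The reward is $\pi(x)\cdot y$ with $\pi$ continuous. We assume that $u>0$ and that every parameter has a unique best action.

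The standard example is a monopolist who chooses a price $x$ from an interval above her unit cost, and faces mean demand $\theta_1-\theta_2x>0$ with $\theta_2>0$.

### III.4. *Divergence*

A set $\Theta'\subset\Theta$ is *regular* if the second moment of $\log[f(y|x,\theta)/f(y|x,b)]$ under $f(\cdot|x,\theta)$ is bounded over $x\in X$ and $\theta,b\in\Theta'$. In finite and linear models every compact set is regular. The mean of this log ratio is the divergence $K_\theta(x,b)$, written $K(x,b)$ when $\theta$ is the truth. It is nonnegative, and zero exactly when $b$ agrees with $\theta$ at $x$.

If densities $f_j\to f$ and functions $g_j\to g$ pointwise, with $\sup_j\int g_j^2f_j<\infty$, then $\int g_jf_j\to\int gf$ by Scheffé's lemma and truncation. In particular $K$ is jointly continuous on regular sets. If the prior has finitely many atoms, which lie with the truth in a regular set, then

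$$\log\frac{\mu_t(c)}{\mu_t(b)}\quad\text{has drift}\quad K(x_t,b)-K(x_t,c),\tag{2}$$

and (1) applies with a constant independent of the policy and of the prior weights.

## IV. GENERIC LIMIT THEOREMS

Until Theorem 4.9, $\bar\alpha$ is fixed and all policies are admissible.

### IV.1. *Continuity Properties*

**LEMMA 4.1.** (i) *$\Phi$ has nonempty values and a closed graph.*

(ii) *If $x\in\Phi(\nu)$ and all parameters in the support of $\nu$ agree at $x$, then $x$ is best for $\nu$.*

(iii) *If $z$ is the unique best action for $\nu$-almost every parameter, then $\Phi(\nu)=\{z\}$.*

*Proof.* See the Appendix. ∎

Let $N_t=\sum_{s<t}\delta_{x_s}$, regarded as a finite measure on $X$ with the weak topology. The *state* is $(\mu_t,N_t)$. It records the date, since $t=N_t(X)$. For an open set $U$ of states, let $h_U(\theta,\nu,N)$ be the infimum, over admissible policies, of the probability that the state ever enters $U$ when it starts at $(\nu,N)$. We omit $N$ when it is zero or when $U$ restricts only the belief.

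**LEMMA 4.2.** *The function $h_U$ is jointly l.s.c. At any stopping time, the conditional probability of entering $U$ then or later is at least the current value of $h_U$.*

*Proof.* See the Appendix. ∎

### IV.2. *Priors with Finite Support*

In this subsection the prior has finite support, and the atoms and the truth lie in a regular set. Let $L$ be the random compact set of limit points of $\{\mu_t\}$.

A belief is *stationary* if all its atoms agree at some action that is best for it. These are essentially the invariant beliefs of [5]. A set with at least two elements is *confounded* if it is the support of a stationary belief. The next lemma finds stationary beliefs in $L$ even when the truth is not an atom.

**LEMMA 4.3.** (i) *Almost surely, whenever $\nu\in L$ and $\nu(c)>0$, there is a stationary $\nu'\in L$ with $c\in\operatorname{supp}\nu'\subset\operatorname{supp}\nu$.*

(ii) *Let $c\in S$ and let $z$ be best for $c$. If $u(z,b)>u(z,c)$ for all other $b\in S$, then $S$ is not confounded.*

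*Proof.* (i) For $B$ in a countable base of the simplex, let $g_B(\nu,x)$ be the objective probability that $\Gamma(\nu,x,y)\in B$. It is l.s.c. by Fatou's lemma. By Lévy's conditional Borel–Cantelli lemma, a.s. $g_B(\mu_t,x_t)\to0$ for every $B$ that is visited only finitely often. These sets cover the complement of $L$. Hence at every limit point $(\nu',x)$ of $(\mu_t,x_t)$ we have $\Gamma(\nu',x,y)\in L$ for $\lambda$-almost all $y$.

Among the beliefs in $L\cap P(\operatorname{supp}\nu)$ that maximize the mass of $c$, choose $\nu'$ to maximize $|\nu'|^2$. Choose $x$ so that $(\nu',x)$ is a limit point; then $x\in\Phi(\nu')$. Now

$$\nu'=\int\Gamma(\nu',x,y)f(y|x,\nu')\,\lambda(dy),$$

and almost all the updates lie in $L\cap P(\operatorname{supp}\nu)$. By the first maximization they give $c$ the mass $\nu'(c)$. By the second and strict convexity they equal $\nu'$. So the atoms of $\nu'$ agree at $x$, and Lemma 4.1(ii) applies.

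(ii) Suppose that $\nu$ has support $S$, that $|S|\ge2$, and that the members of $S$ agree at $x$. Then $u(x,\nu)=u(x,c)\le u(z,c)<u(z,\nu)$, so $x$ is not best for $\nu$. ∎

Call $c$ an *incumbent* of a finite set $A\ni c$ if it has a unique best action $z$ and $K(z,c)<K(z,b)$ for all other $b\in A$. A parameter $d$ *displaces* the incumbent $c$ if $K(z,d)<K(z,c)$ and $\{c,d\}$ is not confounded. Necessarily $d\notin A$.

**LEMMA 4.4.** *Let $c$ be an incumbent of $A$ and let $\varepsilon>0$.*

(i) *From any $\nu\in P(A)$ close enough to $\delta_c$, every policy gives $\mu_t\to\delta_c$ and $x_t\to z(c)$ with probability at least $1-\varepsilon$.*

(ii) *Let $d$ displace $c$ and let $U$ be an open neighborhood of $\delta_d$. Then $h_U(\theta,\nu)\ge1-\varepsilon$ for all $\nu\in P(A\cup\{d\})$ close enough to $\delta_c$ with $\nu(d)>0$.*

*Proof.* By Lemma 4.1 and the continuity of $K$, there are $\gamma>0$ and $\rho\in(0,1)$ with the following property. If $\nu(c)\ge1-\rho$ and $x\in\Phi(\nu)$, then $K(x,b)-K(x,c)\ge2\gamma$ for $b\in A\setminus\{c\}$, and in case (ii) also $K(x,c)-K(x,d)\ge2\gamma$.

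Let $\tau$ be the first date with $\mu_t(c)<1-\rho$. By (1) and (2) there is a constant $D$, independent of $\nu$ and of the policy, such that with probability at least $1-\varepsilon/2$,

$$\frac{\mu_t(b)}{\mu_t(c)}\le e^{D-\gamma t}\,\frac{\nu(b)}{\nu(c)}\qquad\text{for all }b\in A\setminus\{c\}\text{ and }t\le\tau.\tag{3}$$

In case (i), with $\nu$ near $\delta_c$, this forces $\tau=\infty$ and $\mu_t\to\delta_c$. Then $x_t\to z(c)$ by Lemma 4.1.

In case (ii), the belief a.s. cannot remain in $\{\nu(c)\ge1-\rho\}$ from some date on, since the odds of $d$ against $c$ would then tend to infinity. So $\tau<\infty$ a.s. The same argument shows that $L$ a.s. charges $d$ when the process starts in the compact segment

$$I=\{\nu'\in P(\{c,d\}):\nu'(d)\ge\rho\}.$$

By Lemma 4.3(i), $L$ then contains $\delta_d$. Thus $h_U=1$ on $I$, and by Lemma 4.2, $h_U>1-\varepsilon/2$ on a neighborhood of $I$. For $\nu$ close enough to $\delta_c$, (3) puts $\mu_\tau$ in that neighborhood. ∎

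The next lemma controls the posterior over the whole infinite horizon when one atom is almost correct. Let $p_0=a,p_1,\dots,p_m$ lie in a regular set, and let $J$ be a nonempty set of indices. An action $x$ is *self-confirming on $J$* if it is best for some belief on $\{p_i:i\in J\}$ all of whose atoms agree with $a$ at $x$.

A *perturbation* consists of a truth $\theta$ near $a$ and distinct atoms $\tilde p_i$ near $p_i$, all in the same regular set. We write beliefs on these atoms as probability vectors on the indices.

**LEMMA 4.5.** *The following hold for all sufficiently small perturbations, all strictly positive initial weights and all policies.*

(i) *If no action is self-confirming on $J$, then a.s. $\mu_t(J)\not\to1$.*

(ii) *Suppose that $0\in J$, and that no $p_i$ with $i\notin J$ agrees with $a$ at an action that is self-confirming on $J$. Then for all $\varepsilon,\rho>0$ there is a $\delta>0$ such that $\mu_0(0)\ge\rho$ and $\mu_0(J)>1-\delta$ imply $Q_\theta(\mu_t(J)\to1)\ge1-\varepsilon$.*

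*Proof.* At belief $\nu$ and action $x$, let $H$, $\Delta$ and $k_i$ be the drifts of $\log\mu_t(0)$, $|\mu_t|^2$ and $\log[\mu_t(0)/\mu_t(i)]$ respectively. The increment of $\log\mu_t(0)$ is $\log[f(y|x,\tilde p_0)/f(y|x,\nu)]$. This is defined on the whole simplex, and its absolute value is at most the largest absolute log likelihood ratio between two atoms. So (1) applies, and by Section III.4 the three drifts are jointly continuous in $\nu$, $x$, the truth and the atoms.

First take $\theta=a$ and $\tilde p_i=p_i$, and consider the compact set $\mathcal C=\{(\nu,x):\nu(J)=1,\ x\in\Phi(\nu)\}$. Here $H$ is the divergence of $f(\cdot|x,\nu)$ from the true density, so $H\ge0$. Where $H=0$ the two densities coincide, and hence $\Delta=E|\Gamma(\nu,x,y)-\nu|^2\ge0$. Where $H=\Delta=0$, every atom of $\nu$ agrees with $a$ at $x$, so $x$ is self-confirming on $J$ by Lemma 4.1(ii).

We use two consequences of compactness. First, if $g$ and $g'\ge0$ are continuous on a compact set and $g>0$ where $g'=0$, then $g+\beta g'>0$ for large $\beta$. Second, because $\Phi$ has a closed graph, a linear combination of the drifts that is positive on $\mathcal C$ remains at least some $2\gamma>0$ for all small perturbations and all $x\in\Phi(\nu)$, provided $\nu(J)>1-\delta_0$ for a suitable $\delta_0>0$.

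(i) On $\mathcal C$ we have $\Delta>0$ where $H=0$, so $\Delta+\beta H>0$ for some $\beta>0$. On the event $\mu_t(J)\to1$, (1) would give $|\mu_t|^2+\beta\log\mu_t(0)\to\infty$ a.s. But this quantity is at most 1.

(ii) Let $i\notin J$. On $\mathcal C$ we have $k_i>0$ where $H=\Delta=0$. Applying the first consequence on $\mathcal C\cap\{H=0\}$ and then on $\mathcal C$ gives $\beta_1,\beta_2>0$ such that $k_i+\beta_1\Delta+\beta_2H>0$ on $\mathcal C$ for all such $i$. Hence

$$\Psi_i(t)=(1+\beta_2)\log\mu_t(0)-\log\mu_t(i)+\beta_1|\mu_t|^2$$

has drift at least $2\gamma$ before the first date $\tau$ with $\mu_t(J)\le1-\delta_0$. By (1) there is a $D$ such that, with probability at least $1-\varepsilon$, $\Psi_i(t)\ge\Psi_i(0)-D+\gamma t$ for all $i\notin J$ and $t\le\tau$. On that event

$$\mu_t(i)\le\delta\,\rho^{-1-\beta_2}\,e^{\beta_1+D-\gamma t}\qquad(t\le\tau).$$

For small $\delta$ this gives $\tau=\infty$ and $\mu_t(J)\to1$. ∎

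We shall add atoms one at a time. Fix the truth, a finite set $A$ and $\mu\in P(A)$. A set $\mathcal M\subset P(A)$ is *attainable in $A$ from $\mu$* if the following holds for every neighborhood $U$ of $\mathcal M$, every date $T$ and every $\varepsilon>0$. There is a prior with support exactly $A$, within $\varepsilon$ of $\mu$, under which every policy has $\mu_t\in U$ for some $t>T$ with probability at least $1-\varepsilon$.

**LEMMA 4.6.** *Let $\mathcal M\cup\mathcal M_1$ be attainable in $A$ from $\mu$, let $d\notin A$, and let $\mathcal M_2\subset P(A\cup\{d\})$. Suppose that for each open $U\supset\mathcal M_2$ and $\varepsilon>0$ there is an open $U_1\supset\mathcal M_1$ in $P(A\cup\{d\})$ such that $h_U\ge1-\varepsilon$ at all beliefs in $U_1$ with full support. Then $\mathcal M\cup\mathcal M_2$ is attainable in $A\cup\{d\}$ from $\mu$.*

*In particular, this applies with $\mathcal M_2=\{\delta_d\}$ if $\mathcal M_1$ consists of point masses at incumbents of $A$ that $d$ displaces.*

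*Proof.* Take an open $U\supset\mathcal M\cup\mathcal M_2$ and the corresponding $U_1$. Choose $\mu'$ with support $A$, near $\mu$, under which every policy enters $U\cup U_1$ after date $T$ with probability at least $1-\varepsilon$. By Lemma 4.2 the probability is at least $1-2\varepsilon$ under $(1-s)\mu'+s\delta_d$ for small $s>0$. All posteriors then have full support, so $U$ is entered after $T$ with probability at least $1-3\varepsilon$. The last assertion follows from Lemma 4.4(ii). ∎

### IV.3. *Steering the Posterior*

The plan is to bring the decision-maker to near certainty about a parameter $d$ that is almost true. She then plays the right action but predicts its outcome slightly wrongly. A parameter $\theta'$ that predicts this outcome exactly gains weight, however wrong it is elsewhere. Most of the work is in linear models, where she must first be led out of confounding beliefs.

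**PROPOSITION 4.7.** *In any of the three classes, let $\bar\theta$ have a unique best action, and let $\bar\theta'\in F(\bar\theta)$ and $\bar\mu\in P(\Theta)$. Then there are $(\theta,d,\theta',\mu)$ arbitrarily close to $(\bar\theta,\bar\theta,\bar\theta',\bar\mu)$, and a finite set $A\supset\{d\}\cup\operatorname{supp}\mu$, such that $A\cup\{\theta,\theta'\}$ is regular and, when $\theta$ is the truth:*

(a) *$\delta_d$ is attainable in $A$ from $\mu$;*

(b) *$d$ is an incumbent of $A$, and $\theta'$ displaces it.*

*Proof for finite models.* Take $\theta=\bar\theta$ and $\theta'=\bar\theta'$. The parameters that agree with a given one at some action form a closed nowhere dense set. So we can choose a finitely supported $\mu$ near $\bar\mu$ whose atoms $b$ satisfy $K(x,b)\ge\kappa>0$ for all $x$.

Choose $d$ to disagree with both $\theta$ and $\theta'$ at every action, and so near $\theta$ that $z(d)=z(\theta)$ and $\max_xK(x,d)<\kappa$. Put $A=\{d\}\cup\operatorname{supp}\mu$. By (1) and (2), $\mu_t\to\delta_d$ a.s. from any prior with support $A$, which gives (a). Clearly $d$ is an incumbent. Finally $K(z(d),\theta')=0<K(z(d),d)$, and $\{d,\theta'\}$ is not confounded because its members never agree.

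*Proof for unrestricted models.* Fix a strictly positive probability vector $\bar p$ on $Y$. Let $\Theta^\circ$ be the set of parameters $b$ for which $b(x)(y)/\bar p(y)$ is bounded above and away from zero. Any subset with common bounds is regular. The set $\Theta^\circ$ is dense: the range of a parameter is compact in $\ell^1$, so we may move a uniformly small tail to a single outcome and then mix with a little of $\bar p$.

Because $R(x,\cdot)$ is nonconstant, a partition of unity yields a continuous $w:X\to\mathbb R^Y$, vanishing off a fixed finite set of outcomes, with

$$\sum_yw(x)(y)=0,\qquad\sum_yR(x,y)\,w(x)(y)=1.$$

For $b\in\Theta^\circ$ and any sufficiently small continuous $g:X\to\mathbb R$, the parameter $b+gw$ is in $\Theta^\circ$ and has mean reward $u(\cdot,b)+g$.

Choose $b_0\in\Theta^\circ$ near $\bar\theta$, and $\mu$ near $\bar\mu$ with atoms $b_1,\dots,b_m\in\Theta^\circ$. Let $X_0=\{x^i\}$ be a maximal $\delta$-separated subset of $X$. Let $\{\varphi_i\}$ be the partition of unity proportional to $(\delta-\operatorname{dist}(x,x^i))^+$, so that $\varphi_i(x^i)=1$. Choose distinct numbers $v_{ij}$ within $\delta$ of $u(x^i,b_j)$. Using $w$, modify each $b_j$, and $\mu$ with it, so that

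$$u(x,b_j)=\sum_i\varphi_i(x)v_{ij}-\delta\operatorname{dist}(x,X_0).$$

The modification tends to zero with $\delta$.

For every belief on $A=\{b_0,\dots,b_m\}$, all best actions now lie in $X_0$, where no two atoms agree. So no subset of $A$ is confounded, and with $a=b_0$ no action is self-confirming on $\{1,\dots,m\}$. Put $d=b_0$ and $\theta=b_0+\eta w$ with $\eta>0$ small. By Lemmas 4.5(i) and 4.3(i), $\delta_d\in L$ a.s. from any prior with support $A$. This proves (a). The parameter $d$ has a unique best action $z$, and by the continuity of $K$ it is an incumbent for small $\eta$.

It remains to define $\theta'$. Since $\bar\theta$ and $\bar\theta'$ agree at $z(\bar\theta)$, we may fix at the outset a continuous $\psi:X\to[0,1]$, equal to 1 near $z(\bar\theta)$, for which $\psi\cdot(\bar\theta-\bar\theta')$ is uniformly small. If $d$ is close enough to $\bar\theta$, then $\psi(z)=1$. Take $\theta''\in\Theta^\circ$ near $\bar\theta'$ and put $\theta'=\psi\theta+(1-\psi)\theta''$. This parameter is in $\Theta^\circ$, is near $\bar\theta'$, and agrees with $\theta$ at $z$. Thus $K(z,\theta')=0<K(z,d)$ and $u(z,\theta')=u(z,d)+\eta$. Lemma 4.3(ii) gives (b).

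*Proof for linear models.* Three facts are used throughout. Every belief has a unique best action, namely that of its barycenter. For $s\ne1$ near 1, the parameters $p$ and $sp$ have the same best action and agree nowhere, since $u>0$. Finally, $K(x,p)$ is a smooth and strictly convex function of $M(x)p$. Put $a=\bar\theta$.

*Step 1: general position.* Call $x$ an *anchor* of a finite set $S$ if the members of $S$ agree at $x$ and $x$ is best for some belief in $P(S)$. A set has at most one anchor. Indeed, if $x$ and $x'$ are anchors at which the common mean rewards are $v$ and $v'$, then $v\ge v'\ge v$. So $x'$ is also best for the belief associated with $x$, and $x'=x$.

Choose a finitely supported $\mu$ near $\bar\mu$ such that $A_0=\{a\}\cup\operatorname{supp}\mu$ satisfies:

(G) If $x$ is the anchor of $S\subset A_0$, then no $b\in A_0\setminus S$ agrees at $x$ with the members of $S$.

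To see that this is possible, label the atoms and fix the labels of $S$ and $b$. Failure of (G) is a closed condition on the atoms of $\mu$. If $b\ne a$, it is removed by rescaling $b$ slightly. If $b=a$, it is removed by rescaling all of $S$ by a common factor, which preserves the anchor. So (G) fails only on a finite union of nowhere dense sets.

List the subsets of $A_0$ that contain $a$ and have an anchor as $S_1,\dots,S_r$, with anchors $z_k$. By (G), $S_k$ is the set of all atoms that agree with $a$ at $z_k$, so the $z_k$ are distinct. Order the list so that $v_k=u(z_k,a)$ is nondecreasing. Then $S_r=\{a\}$ and $z_r=z(a)$.

Let $\mathcal T_k$ be the compact set of beliefs in $P(S_k)$ for which $z_k$ is best. By (G), each of them has support exactly $S_k$. Choose $\nu_k\in\mathcal T_k$ and let $g_k$ be its barycenter. Then $z(g_k)=z_k$, and $g_k$ agrees with $a$ there. Uniqueness of best actions gives:

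$$\text{if }g_k\text{ agrees with }a\text{ at }x\ne z_k,\text{ then }u(x,a)<v_k.\tag{4}$$

In particular, $g_k$ can agree with $a$ at $z_l$ only if $l\le k$. Also $S_l\subsetneq S_k$ implies $l>k$, because $v_l=u(z_l,\nu_l)>u(z_k,\nu_l)=v_k$.

*Step 2: the truth and the first new atoms.* By (G), an action that is self-confirming on $J\subset A_0$ equals some $z_l$ with $S_l\subset J$. So none is self-confirming on $A_0\setminus\{a\}$, and Lemma 4.5(i) applies to this set.

For $1\le k<r$, consider the family $A_0\cup\{g_1,\dots,g_k\}$ and its subfamily $J_k=S_k\cup\{g_k\}$. Let $x$ be self-confirming on $J_k$. Every member of $J_k$ has mean reward $v_k$ at $z_k$, so $u(x,a)\ge v_k$. If the belief associated with $x$ charges $g_k$, then $x=z_k$ by (4). Otherwise $x=z_l$ with $S_l\subset S_k$, and so $l\ge k$. In both cases neither the members of $A_0\setminus S_k$ nor $g_1,\dots,g_{k-1}$ agree with $a$ at $x$. Thus Lemma 4.5(ii) applies to $J_k$.

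Put $\theta=(1-\eta)a$ and $\theta'=(1-\eta)\bar\theta'$. Fix $\eta>0$ so small that these finitely many applications of Lemma 4.5 are valid when each $g_j$ is rescaled by a factor in $[1-\eta,1]$. By continuity we can also require, for all $l$, all $p,p'\in A_0\cup\{g_1,\dots,g_r\}$ and all $s,s'\in[1-2\eta,1]$:

$$K(z_l,sp)<K(z_l,s'p')\quad\text{if }p\text{ agrees with }a\text{ at }z_l\text{ and }p'\text{ does not.}\tag{5}$$

The left side equals $\kappa_l(s):=K(z_l,sa)$. This is a strictly convex function of $s$ with minimum 0 at $s=1-\eta$.

Choose $1-\eta<s_1<\dots<s_{r-1}<s_r=1$ and put $c_k=s_kg_k$, so that $c_r=a$. We require $c_1,\dots,c_{r-1}$ to be distinct points outside $A_0$ that satisfy

$$K(x,c_k)<\sum_{b\in S_k}\nu_k(b)K(x,b)\qquad\text{for all }x\in X.\tag{6}$$

Inequality (6) holds whenever $s_k<1$ is close enough to 1. For at $s_k=1$ it holds weakly by convexity, and strictly off the compact set $Z$ of actions at which the members of $S_k$ agree. On $Z$ we have $K(x,sg_k)=K(x,sa)$, whose derivative in $s$ is positive at $s=1$. So the derivative of $K(x,sg_k)$ is positive for $x$ in an open neighborhood of $Z$ and $s$ near 1, which gives (6) on that neighborhood. On its compact complement the strict inequality persists by continuity.

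*Step 3: leaving the confounding beliefs.* Put $A_k=A_0\cup\{c_1,\dots,c_k\}$. We show by induction on $k=0,\dots,r-1$ that

$$\{\delta_{c_1},\dots,\delta_{c_k}\}\cup\mathcal T_{k+1}\cup\dots\cup\mathcal T_r\quad\text{is attainable in }A_k\text{ from }\mu.$$

For $k=0$, take any prior with support $A_0$. By Lemma 4.5(i), $L$ a.s. charges $a$. By Lemma 4.3(i) it contains a stationary belief that charges $a$, and such a belief lies in some $\mathcal T_l$.

For $k\ge1$, start from a belief with support $A_k$ that is close to $\mathcal T_k$. The mass of $a$ is bounded away from zero on $\mathcal T_k$. So by Lemma 4.5(ii), $L\subset P(S_k\cup\{c_k\})$ with probability as near 1 as we wish. On this event there are, up to a null set, two cases.

Suppose that $L$ charges $c_k$. The action $z_k$ is best for $c_k$, and $u(z_k,b)=v_k>s_kv_k=u(z_k,c_k)$ for all $b\in S_k$. Lemma 4.3 gives $\delta_{c_k}\in L$.

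Suppose instead that $L\subset P(S_k)$. By Lemma 4.5(i), $L$ charges $a$, so it meets some $\mathcal T_l$ with $S_l\subset S_k$. By (1), (2) and (6),

$$\log\mu_t(c_k)-\sum_{b\in S_k}\nu_k(b)\log\mu_t(b)\to\infty.$$

Hence no limit point has support $S_k$. So $S_l\subsetneq S_k$ and $l>k$.

In both cases $L$ meets $\mathcal M_2=\{\delta_{c_k}\}\cup\bigcup_{l>k}\mathcal T_l$. Lemma 4.6 with $\mathcal M_1=\mathcal T_k$ completes the induction. Since $\mathcal T_r=\{\delta_a\}$, the set $\{\delta_{c_1},\dots,\delta_{c_r}\}$ is attainable in $A_{r-1}$.

*Step 4: passing to pessimistic atoms.* Choose $1-\eta>s'_0>s'_1>\dots>s'_r>1-2\eta$, all so near $1-\eta$ that for every $l$,

$$0<\kappa_l(s'_0)<\dots<\kappa_l(s'_r)<\kappa_l(s_1)<\dots<\kappa_l(s_r).\tag{7}$$

Adjoin $c'_k=s'_kg_k$ in the order $k=1,\dots,r$. By (4) and (5), the only atoms that can compete at $z_k$ are the members of $S_k$ and the $c_j$ and $c'_j$ with $j\ge k$. So by (7), $c_k$ is an incumbent just before $c'_k$ is adjoined. It is displaced by $c'_k$, which has smaller divergence at $z_k$ and agrees with it nowhere. After $r$ applications of Lemma 4.6, $\{\delta_{c'_1},\dots,\delta_{c'_r}\}$ is attainable. By (7), every $c'_k$ is an incumbent of the resulting set.

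Finally adjoin $d=s'_0a$, and call the result $A$. At $z_k$ the parameter $d$ has smaller divergence than $c'_k$, by (7), and larger mean reward, since $s'_0v_k>s'_kv_k$. By Lemma 4.3(ii) it displaces every $c'_k$, so Lemma 4.6 gives (a).

By (5) and (7), $d$ is an incumbent of $A$ with best action $z_r$. There $\theta'$ has divergence zero and mean reward $(1-\eta)v_r>s'_0v_r$. Lemma 4.3(ii) gives (b). ∎

### IV.4. *Generic Outcomes*

The convergence half of the theorem uses a version of Schwartz's argument [17], combined with action frequencies as in [6].

**LEMMA 4.8.** *Let $\mu$ have full support. Suppose that either the model is linear and $F(\theta)=\{\theta\}$, or the model is finite and $z(\theta)$ is the unique best action for every member of $F(\theta)$. Then $z(\theta)$ has an open neighborhood $O$ with the following property. Almost surely, if $N_t(O)>t/2$ infinitely often, then $x_t\to z(\theta)$ and $\mu_t(W)\to1$ for every open $W\supset F(\theta)$.*

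*Proof.* See the Appendix. ∎

**THEOREM 4.9.** *In every unrestricted, finite or linear model there is a residual set $\Re\subset\Theta\times P(\Theta)$ with the following property. Let $(\theta,\mu)\in\Re$, and let $\theta$ have a unique best action. Then under every optimizing policy, with $Q_\theta$ probability one:*

(i) *$\delta_{\theta'}$ is a limit point of $\{\mu_t\}$ for every $\theta'\in F(\theta)$, and for each such $\theta'$ some action that is best for $\theta'$ is a limit point of $\{x_t\}$;*

(ii) *if $F(\theta)=\{\theta\}$, then $\mu_t\to\delta_\theta$ and $x_t\to z(\theta)$;*

(iii) *in a finite model, if $z(\theta)$ is the unique best action for every member of $F(\theta)$, then $x_t=z(\theta)$ for all large $t$.*

*Thus beliefs converge with probability one if $F(\theta)=\{\theta\}$, and with probability zero otherwise. In unrestricted and linear models the best action is unique throughout $\Re$. In unrestricted models $F(\theta)$ is never a singleton, and if $Y$ is infinite then* (i) *holds for all $\theta'\in\Theta$.*

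*Proof.* It suffices to treat one $\bar\alpha$ and then intersect the residual sets along a sequence $\bar\alpha\uparrow1$. Let $W$ and $O$ range over countable bases of nonempty open sets in $\Theta$ and $X$, and let $j\ge1$. Define open sets of states

$$U_{W,j}=\{N(X)>j,\ \nu(W)>1-1/j\},\qquad U_{O,j}=\{N(X)>j,\ N(O)>N(X)/2\}.$$

Let $G_{W,j}$ and $G_{O,j}$ be the sets of pairs $(\theta,\mu)$ at which the corresponding $h_U$ exceeds $1-1/j$. They are open by Lemma 4.2.

Let $\bar\theta$ have a unique best action, and let $\bar\mu$ be arbitrary. If $F(\bar\theta)$ meets $W$, apply Proposition 4.7 with $\theta'\in W$. By Lemma 4.6, $\delta_{\theta'}$ is attainable in $A\cup\{\theta'\}$. Hence $(\bar\theta,\bar\mu)$ is in the closure of $G_{W,j}$.

If $z(\bar\theta)\in O$, apply Proposition 4.7 with $d$ so near $\bar\theta$ that $z(d)\in O$. By Lemma 4.4(i) there are priors arbitrarily near $\mu$ under which, for all policies, $x_t\to z(d)$ with probability as near 1 as we wish. Hence $(\bar\theta,\bar\mu)$ is in the closure of $G_{O,j}$.

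Let $\Re$ consist of the pairs whose prior has full support and that lie on the boundary of none of the sets $G_{W,j}$ and $G_{O,j}$. The boundary of an open set is nowhere dense, so $\Re$ is residual.

Let $(\theta,\mu)\in\Re$, with a unique best action. The pair belongs to $G_{W,j}$ for all $j$ if $W$ meets $F(\theta)$, and to $G_{O,j}$ for all $j$ if $z(\theta)\in O$. The sets $U_{W,j}$ and $U_{O,j}$ decrease in $j$. So almost surely $\limsup_t\mu_t(W)=1$ for all such $W$, and $N_t(O)>t/2$ infinitely often for all such $O$. The first conclusion gives the assertion about beliefs in (i), and Lemma 4.1(i) and (ii) then give the assertion about actions. The second conclusion and Lemma 4.8 give (ii) and (iii) in finite and linear models.

In an unrestricted model, $\theta$ can be altered away from $z(\theta)$, so $F(\theta)\neq\{\theta\}$. The parameters whose set of best actions has diameter less than $1/j$ form an open set, which is dense by the construction of $b_0$ in Proposition 4.7. So we may shrink $\Re$ to make best actions unique.

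Finally let $Y$ be infinite. Here a variant of Freedman's construction [8] suffices. Take $\theta\in\Theta^\circ$, $\theta'\in W\cap\Theta^\circ$, and a prior with finitely many atoms $b\in\Theta^\circ$. Choose an outcome $y^*$ with $\bar p(y^*)$ small, and transfer all but a fraction $s$ of each $b(x)(y^*)$ to another outcome. The atoms move little, while $K(x,b)\to\infty$ uniformly in $x$ as $s\downarrow0$. For small $s$, adding any positive mass at $\theta'$ gives $\mu_t\to\delta_{\theta'}$ a.s., by (1) and (2). So every $G_{W,j}$ is dense and therefore contains $\Re$. ∎

**COROLLARY 4.10.** *For $(\theta,\mu)\in\Re$ and any optimizing policy, the following hold a.s.*

(i) *In an unrestricted model beliefs do not converge, and every $x$ with $\sup_yR(x,y)>\max u(\cdot,\theta)$ is a limit point of $\{x_t\}$. If $\sup_yR(x,y)$ does not depend on $x$, every action is a limit point. In particular, every arm of a Bernoulli bandit is played infinitely often.*

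(ii) *In an unrestricted model with finitely many arms and infinitely many outcomes, every arm that is strictly best for some parameter is played infinitely often, whether or not the reward infima are equal.*

(iii) *In a linear model with $n>q$, beliefs do not converge. For the monopolist, if the best price $z(\theta)$ is interior, the limit points of her prices fill a neighborhood of $z(\theta)$.*

*Proof.* (i) The action $z(\theta)$ is a limit point by Theorem 4.9(i). For any other $x$ as described, choose a strictly positive probability vector $p$ with $\sum_yR(x,y)p(y)>\max u(\cdot,\theta)$. Let $\varphi:X\to[0,1]$ be continuous, with $\varphi(x)=1$ and with support in a small neighborhood of $x$ that excludes $z(\theta)$. Then $(1-\varphi)\theta+\varphi p$ is in $F(\theta)$, and all its best actions lie in that neighborhood. The set of limit points is closed, so it contains $x$. For the second sentence, note that $\max u(\cdot,\theta)<\sup_yR(z(\theta),y)$.

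(ii) This follows from the last assertion of Theorem 4.9.

(iii) We have $F(\theta)=\Theta\cap(\theta+\ker M(z(\theta)))$, which is not a singleton. For the monopolist, write $z=z(\theta)$, let $c_0$ be the unit cost, and put $e=\theta_1-\theta_2z>0$. Near $\theta$, the member of $F(\theta)$ with slope $\theta'_2$ has best price $(c_0+z)/2+e/(2\theta_2')$. This is strictly monotone in $\theta'_2$. ∎

In finite dimension a residual set of parameters may have Lebesgue measure zero. For Bernoulli bandits, the conclusion about actions also holds almost everywhere.

**PROPOSITION 4.11.** *Consider the bandit with $n\ge2$ Bernoulli arms, $\Theta=(0,1)^n$ and $R(x,y)=y$. For a residual set of priors and Lebesgue almost every $\theta$, every optimizing policy a.s. plays every arm infinitely often.*

*Proof.* Fix $\bar\alpha$, an arm $k$ and an integer $j$, and put $U=\{N(\{k\})>j\}$. By Lemma 4.2 and Fatou's lemma, $\mu\mapsto\int h_U(\theta,\mu)\,d\theta$ is l.s.c. It suffices to show that for each $\varepsilon>0$ this integral exceeds $1-\varepsilon$ on a dense set.

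Let $\mu$ have finite support $A$. Choose a compact $C\subset\Theta$ of measure greater than $1-\varepsilon$, and $\gamma>0$, such that $K_\theta(x,b)\ge2\gamma$ for all $\theta\in C$, $b\in A$ and $x\in X$. Next choose a finite set $B$ of parameters, each with unique best arm $k$, such that for every $\theta\in C$ some $d\in B$ has $K_\theta(x,d)<\gamma$ for all $x\ne k$. A fine grid in the coordinates other than $k$, with coordinate $k$ near 1, will do.

Give each point of $B$ a small positive mass, and let $\theta\in C$. On the event that arm $k$ is played finitely often, (1) and (2) give $\mu_t(B)\to1$ a.s. Lemma 4.1 then forces $x_t=k$ for all large $t$, a contradiction. So $h_U=1$ on $C$. ∎

## V. CONCLUDING REMARKS

In the models studied here, generic nonconvergence comes from the failure of the best action to identify the parameter, whatever the dimension. What the decision-maker believes about the unidentified directions is governed by the fine structure of her prior near $F(\theta)$. As her sample grows she probes that structure at ever smaller scales, and a generic prior gives a different answer at different scales.

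Dependence between arms is essential in the Bernoulli bandit. Under a product prior with full support, each marginal either stops changing or concentrates at the truth, so beliefs converge. Independence also matters with infinitely many outcomes. Feldman [7, Proposition 4.8] shows that under generic product priors the arm with the lower reward infimum is abandoned. By Corollary 4.10(ii), this does not happen under generic joint priors, provided that arm is strictly best for some parameter.

Some hypothesis on the model is needed. If there is a safe and uninformative action that is strictly best for the prior, a myopic decision-maker plays it forever, and this is an open condition. We have not determined the weakest hypotheses for Theorem 4.9. In particular, nonlinear parametric models with a continuum of actions are not covered. Nor have we shown that Proposition 4.11 has a counterpart for the monopolist.

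## Appendix

*Proof of Lemma 4.1.* (i) Let $v$ be bounded and continuous on $[0,\bar\alpha]\times P(\Theta)$. By Scheffé's lemma,

$$u(x,\nu)+\alpha\int v(\alpha,\Gamma(\nu,x,y))f(y|x,\nu)\,\lambda(dy)$$

is continuous in $(\alpha,\nu,x)$. So the Bellman operator is a contraction on such functions, and $V_\alpha(\nu)$ is jointly continuous. The maximum is therefore attained, and the set of maximizing triples $(\alpha,\nu,x)$ is closed. Its projection along the compact interval $[0,\bar\alpha]$ is closed as well.

(ii) The action $x$ leaves the belief unchanged, so $V_\alpha(\nu)=u(x,\nu)/(1-\alpha)$ for some $\alpha$. Playing any $x'$ forever yields $u(x',\nu)/(1-\alpha)$, which cannot be larger.

(iii) For every belief $\nu'$ we have $V_\alpha(\nu')\le\int\max_xu(x,b)\,\nu'(db)/(1-\alpha)$. Posteriors average to $\nu$, so the maximand at $x$ is at most $u(x,\nu)+\alpha u(z,\nu)/(1-\alpha)$. For $x\ne z$ this is less than the value $u(z,\nu)/(1-\alpha)$ of playing $z$ forever. ∎

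*Proof of Lemma 4.2.* For a function $g$ with values in $[0,1]$, put

$$(\mathcal Sg)(\theta,\nu,N)=\max\Big\{1_U(\nu,N),\ \min_{x\in\Phi(\nu)}\int g(\theta,\Gamma(\nu,x,y),N+\delta_x)f(y|x,\theta)\,\lambda(dy)\Big\}.$$

If $g$ is l.s.c., so is the integral, by Fatou's lemma. Since $X$ is compact and $\Phi$ has a closed graph, $\mathcal Sg$ is l.s.c. too. Thus $h_j=\mathcal S^j1_U$ increases to an l.s.c. function $h$. By induction, after any history every admissible policy enters $U$ within $j$ further periods with probability at least $h_j$. So $h_U\ge h$, and the same lower bound holds conditionally at stopping times.

On a compact set, minimization commutes with increasing limits of l.s.c. functions. Hence $h=\mathcal Sh$. An l.s.c. function on a closed subset of the product of a metric space with a compact metric space has a Borel minimizing selection [2, Proposition 7.33]. Under the policy given by this selection, $h$ evaluated along the state process stopped on entering $U$ is a nonnegative martingale, and it equals 1 on entry. The probability of entry is therefore at most $h$. So $h_U=h$. ∎

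*Proof of Lemma 4.8.* Write $z=z(\theta)$. In a finite model put $O=\{z\}$. In a linear model $M(z)$ is injective, and we choose $O$ so that $M(x)$ is injective on its closure. Call $t$ *good* if $N_t(O)>t/2$.

Fix an open $W\supset F(\theta)$. We first show that a.s. $\mu_t(W)\to1$ along good dates. Let $B=\Theta$ in a finite model, and let $B\subset W$ be a closed ball centered at $\theta$ in a linear model. Put

$$\ell_t(b)=\sum_{s<t}\log\frac{f(y_s|x_s,b)}{f(y_s|x_s,\theta)}.$$

By (1), a.s. $t^{-1}[\ell_t(b)+\sum_{s<t}K(x_s,b)]\to0$ on a countable dense subset of $B$. The convergence is uniform on $B$ by equicontinuity. With finitely many outcomes, equicontinuity follows from the uniform continuity of $\log f$ on $X\times B$. With normal outcomes, the $s$-th term has Lipschitz constant at most $C(1+|y_s|)$, and the averages of these constants are a.s. bounded.

For $x\in O$, the divergence $K(x,b)$ is bounded away from zero on $\Theta\setminus W$ in a finite model, and on the boundary of $B$ in a linear model. So for some $\gamma>0$ we have $\ell_t\le-\gamma t$ on that set at all large good dates. In a linear model the bound extends to $\Theta\setminus B$, because $\ell_t$ is concave and $\ell_t(\theta)=0$. On a small enough neighborhood $W_0$ of $\theta$ we have $\ell_t\ge-\gamma t/2$ for all large $t$. Therefore

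$$\mu_t(\Theta\setminus W)\le e^{-\gamma t/2}/\mu(W_0)$$

at all large good dates. The compact set $F(\theta)$ has a countable base of neighborhoods, so a.s. the convergence holds for all $W$ at once.

It follows that along good dates the beliefs are relatively compact and all their limit points lie in $P(F(\theta))$. By Lemma 4.1(i) and (iii), $x_t\to z$ along good dates. In particular $x_t\in O$ at every large good date, and then $t+1$ is good as well. If there are infinitely many good dates, all large dates are therefore good, and both conclusions follow. ∎

## References

1. Berk, R. (1966), "Limiting Behavior of Posterior Distributions when the Model is Incorrect," *Annals of Mathematical Statistics* 37, 51–58.
2. Bertsekas, D. and S. Shreve (1978), *Stochastic Optimal Control: The Discrete Time Case*, New York, Academic Press.
3. Blackwell, D. (1965), "Discounted Dynamic Programming," *Annals of Mathematical Statistics* 36, 226–235.
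4. Chow, Y. S. (1960), "A Martingale Inequality and the Law of Large Numbers," *Proceedings of the American Mathematical Society* 11, 107–111.
5. Easley, D. and N. Kiefer (1988), "Controlling a Stochastic Process with Unknown Parameters," *Econometrica* 56, 1045–1064.
6. Esponda, I., D. Pouzo and Y. Yamamoto (2021), "Asymptotic Behavior of Bayesian Learners with Misspecified Models," *Journal of Economic Theory* 195; arXiv:1904.08551.
7. Feldman, M. (1990), "On the Generic Nonconvergence of Bayesian Actions and Beliefs," BEBR Faculty Working Paper 90-1659, University of Illinois. Journal version: *Economic Theory* 1 (1991), 301–321. Proposition numbers refer to the working paper.
8. Freedman, D. (1965), "On the Asymptotic Behavior of Bayes Estimates in the Discrete Case II," *Annals of Mathematical Statistics* 36, 454–456.
9. Fudenberg, D. and K. He (2026), "Patient Learning in Endogenous Environments," arXiv:2611.37896.
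10. Fudenberg, D., G. Lanzani and P. Strack (2021), "Limit Points of Endogenous Misspecified Learning," *Econometrica* 89, 1065–1098.
11. Harrison, J. M., N. B. Keskin and A. Zeevi (2012), "Bayesian Dynamic Pricing Policies: Learning and Earning under a Binary Prior Distribution," *Management Science* 58, 570–586.
12. Jin, D. J. (2026), "Singular Equilibrium and Selection of Narratives," arXiv:2610.11615.
13. Kaji, T., M. Kandori and Y. Yamamoto (2026), "Persistent Misperception with Correctly Specified Models," Parts I and II, arXiv:2611.39026 and arXiv:2611.39027.
14. McLennan, A. (1984), "Price Dispersion and Incomplete Learning in the Long Run," *Journal of Economic Dynamics and Control* 7, 331–347.
15. Nyarko, Y. (1991), "Learning in Mis-specified Models and the Possibility of Cycles," *Journal of Economic Theory* 55, 416–427.
16. Rothschild, M. (1974), "A Two-Armed Bandit Theory of Market Pricing," *Journal of Economic Theory* 9, 185–202.
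17. Schwartz, L. (1965), "On Bayes Procedures," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 4, 10–26.
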